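# A Quasi-Polynomial Approximation Scheme for Deadline Scheduling with Poisson Arrivals and Markov Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic deadline scheduling on $M$ processors is studied. Jobs arrive in a time-homogeneous Poisson stream, unfinished work incurs a common convex penalty, and the processing cost is a finite-valued stationary process independent of the arrivals. A policy is measured by its gain, the long-run average reward in excess of that of never serving. It is shown that, at the loss of a fraction $\varepsilon$ of the optimal gain, the problem reduces to single-job problems and one control problem whose queue state consists of $O(\varepsilon^{-5}R\log(2R/\varepsilon))$ integers. Here $R$ is at most logarithmic in the longest lead time. The reduction does not depend on the law of the cost, and it holds for every $M$ and every load. For Markov costs and fixed $\varepsilon$, a policy with at least $1-\varepsilon$ times the optimal gain is computed in quasi-polynomial time. The time is polynomial when the ratio of the longest to the shortest lead time is bounded. By contrast, Whittle's index policy can earn an arbitrarily small fraction of the optimal gain.

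**Index Terms:** Stochastic deadline scheduling; approximation schemes; state aggregation; Markov decision processes; Whittle's index.

## I. Introduction

In deadline scheduling, jobs with individual workloads and due dates compete for a limited number of processors. The cost of processing is often random, as at an electric vehicle charging station that buys energy at real-time prices. The scheduler must then decide both which jobs to serve and how much work to postpone. Postponed work may be done more cheaply, or it may find every processor occupied.

Yu, Xu and Tong [1] formulated this problem as a restless bandit and sought a scalable policy with a provably small gap to optimality. They proved that Whittle's index policy is asymptotically optimal when the mean number of arrivals during one maximal lead time is below $M/e$. In that regime the processor constraint almost never binds.

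We consider the problem without any restriction on the load or on $M$. The exact dynamic program records how many jobs have each lead time and each remaining workload, so its size is exponential in the number of such pairs. We ask how much of this state a nearly optimal scheduler needs.

### A. Summary of Results

We use the Poisson version of the model of [1], with the long-run average criterion in place of the discounted one. Guarantees are stated for the *gain*, the average reward in excess of that of never serving. Let $\bar T$ and $\bar B$ be the largest lead time and workload. Let $R\le1+\log_2\bar T$ be the number of ranges $[2^i,2^{i+1})$ that contain the lead time of some arriving job type.

The first result, Theorem 1, is structural. We construct an aggregate model that retains a fraction $1-\varepsilon$ of the optimal gain. Apart from independent single-job problems, its queue state consists of
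$$
D=O\big(\varepsilon^{-5}R\log(2R/\varepsilon)\big) \tag{1}
$$
integers. The same model works for every finite-valued stationary cost process that is independent of the arrivals.

The second result, Theorem 2, is algorithmic. For Markov costs, a policy with at least $1-\varepsilon$ times the optimal gain is computed in time $(2\bar T\bar B)^{O(D)}$ times a polynomial in the input length. The number of processors and the arrival rates enter only through their bit lengths. For fixed $\varepsilon$ the time is quasi-polynomial, and it is polynomial if $R$ is bounded.

The error is relative. The guarantee therefore remains meaningful when margins are thin, or when nearly all of the gain comes from rare periods of low cost. Proposition 1 shows that Whittle's index policy has no such guarantee, even with a constant factor.

The main difficulty is that deadlines cannot be rounded job by job. An optimal policy may serve a job only in the last slot of its window, and the preceding slots may be worthless. Lemma 1 avoids this by exchanging roles between jobs as they age. It shows that a regular stream with shorter deadlines can reproduce every schedule of another such stream, causally and slot by slot, provided that its arrival rate and its population are at least as large.

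### B. Related Work

Index policies for restless bandits originate with Whittle [2]. The asymptotic optimality theorem of Weber and Weiss [3] requires independent arms, whereas here all jobs share one cost process. Brown and Zhang [4] allow shared signals and obtain policies that are asymptotically optimal as the number of subproblems grows. Tsanikidis and Ghaderi [5] obtain near-optimal packet schedules for networks with large link capacities. Our guarantee holds for every capacity, including a single processor.

Cetin, Chen and Goldberg [6] and Zhang and Jaillet [7] solve multistage packing and convex programs by on-line gradient methods. They allow more general correlations than we do. Their errors are additive and proportional to the horizon.

Relative approximation of the best on-line policy is PSPACE-hard for general stochastic matching, for some constant factor [8]. Approximation schemes are known for certain laminar selection problems [9] and matching queues [10]. From these works we take the idea of solving a small part of a system exactly and treating the rest by concentration. To our knowledge, no relative approximation scheme was known for deadline scheduling with random processing costs.

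Deferrable loads have been aggregated by clustering [11] and by battery models [12]. A resemblance between deadlines and finite buffers, which Lemma 1 also reflects, appears in the heavy-traffic analysis of [13]. Our rounding of workloads adapts the geometric grouping of Karmarkar and Karp [14]. Serving the longest job first among jobs with a common deadline is a case of the priority rule of Xu, Pan and Tong [15].

## II. Problem Formulation

### A. Model Assumptions

- **A1.** Time is slotted, $t=0,1,\dots$, and the system starts empty. In each slot at most $M$ distinct unfinished jobs each receive one unit of service. Preemption is free.
- **A2.** At the start of each slot, a Poisson number of jobs of type $(T,B)$ arrives, with mean $\lambda(T,B)$, for $1\le T\le\bar T$ and $1\le B\le\bar B$. These numbers are independent. A job arriving in slot $t$ has workload $B$ and may be served in slots $t,\dots,t+T-1$.
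- **A3.** A unit of service in slot $t$ earns a payment of one and costs $c[t]=c(\xi[t])$. The process $(\xi[t])_{t\in\mathbb Z}$ is stationary, takes finitely many values, and is independent of the arrivals.
- **A4.** A job that leaves with remaining workload $b$ incurs a penalty $F(b)$, where $F$ is convex and $F(0)=0$.

In slot $t$ the scheduler knows the arrivals so far and $(\xi[s])_{s\le t}$, and it may randomize. For computation we add one assumption.

- **A5.** The process $\xi$ is a Markov chain. The input consists of $M$, the transition matrix, and the full tables of $c$, $\lambda$ and $F$, all rational and written in binary.

Assumption A2 corresponds to the limit of infinitely many queue positions used in the asymptotic analysis of [1]. Costs may be negative or may exceed the payment. The chain in A5 may be periodic or mix arbitrarily slowly.

### B. Objective

Let $v(b)=1+F(b)-F(b-1)$, which is nondecreasing by A4. The *gain* of serving a job with remaining workload $b$ in slot $t$ is $v(b)-c[t]$. The total reward from a job of type $(T,B)$ equals the sum of the gains of its services minus $F(B)$, and the last term does not depend on the policy. We therefore define
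$$
G(\pi)=\limsup_{H\to\infty}\frac1H\,\mathbb E_\pi\big[\text{total gain in slots }0,\dots,H-1\big],
\qquad G^*=\sup_\pi G(\pi).
$$

We use the following fact throughout.

**Monotonicity.** Suppose that some services of a schedule are cancelled, or that a job is replaced by one with a larger workload. Every remaining service then takes place at a remaining workload at least as large as before, so its gain does not decrease.

In particular, it suffices to consider policies all of whose services have positive gain.

### C. Whittle's Index Policy beyond Light Traffic

The policy of [1] includes $M$ dummy arms of index zero. It therefore never serves a job that would strictly prefer to wait if it had a processor of its own. This can be very costly.

**Proposition 1.** *For every integer $L\ge4$ there is an instance of A1–A5, with $M=1$ and one job type, in which Whittle's index policy has gain at most $6G^*/L$. This holds whenever the indices are computed with a discount factor $\beta\in(2^{-1/L},1)$.*

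*Proof.* Take $F\equiv0$, $B=1$, $T=2L^2+L$ and $\lambda=1/L$. The cost follows a cycle with a uniformly random phase: $T$ slots of cost $2$, then $L$ slots of cost $1/2$, then one slot of cost $0$.

In a slot of cost $1/2$, a job that can reach the free slot prefers to wait, because $\beta^L>1/2$. Whittle's policy thus uses these slots only for jobs that expire during them. On average there is one such job per cycle, so the policy gains at most $3/2$ per cycle.

The jobs that arrive in the last $2L^2$ slots of cost $2$ are present in all $L$ slots of cost $1/2$. Their number is Poisson with mean $2L$, and by Chebyshev's inequality it is at least $L$ with probability at least $1/2$. Serving them gains at least $L/4$ per cycle on average. ∎

## III. The Aggregate Scheduling Policy

Fix $\varepsilon\in(0,1)$ and put $q=\lceil14/\varepsilon\rceil$.

### A. Exchanging Lead Time for Arrival Rate

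Divide time into *frames* $[ih,(i+1)h)$ of $h$ slots.

**Definition 1 (Line).** A *line* of width $w$, life $K$ and workload $b$ receives $w$ jobs of workload $b$ at the start of each frame. Each job stays for $K$ frames. At time $0$ the line holds $wK$ unserved jobs, $w$ of each age.

**Lemma 1 (Exchange).** *Consider two lines with the same frames and workload. Let the first have width $w'$ and life $K'$, and the second width $w$ and life $K$. Suppose that*
$$
w\ge w',\qquad wK\ge w'K'.
$$
*Then every schedule of the first line can be reproduced causally on the second. Each service is matched to a distinct service in the same slot, at a remaining workload at least as large.*

The proof is given in Appendix A. The case of interest is $K<K'$. The lemma is pathwise and does not involve the cost.

### B. Classification of Jobs

*1) Scales.* For a lead time $T$, let $h$ be the largest power of two not exceeding $\max(1,T/q)$, and let $k=\lfloor T/h\rfloor$. We call $(h,k)$ the *scale* of the job. Always $k<2q$, and $k\ge q$ if $h\ge2$.

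Let $S\ge1$ be the number of scales with positive arrival rate. A range $[2^i,2^{i+1})$ meets at most two values of $h$, so $S\le3qR$. Each scale has its own frames of length $h$. Put
$$
(K,K')=\begin{cases}(k,\,k)&\text{if }h=1,\\ (k-1,\,k+2)&\text{if }h\ge2.\end{cases}
$$
The window of a job lies within the $K'$ frames that begin with its arrival frame. If $h\ge2$, it contains the $K$ frames that follow its arrival frame. In both cases $K\ge(1-3/q)K'$.

*2) Marks.* Fix a scale and list its types in order of decreasing workload. Assign to them consecutive half-open intervals of $[0,\infty)$, of lengths $h\lambda(T,B)$. Each arriving job receives an independent uniform *mark* in the interval of its type.

The rest of the half-line is filled with fictitious *null* jobs of type $(kh,0)$, which arrive at rate $1/h$ per slot and unit length. The marks in one frame then form a Poisson process of unit rate. The workload $b(u)$ of a job with mark $u$ is nonincreasing in $u$. Jobs arriving in the same slot are ordered at random.

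*3) Zones.* Define
$$
W=q^2\lceil\log_2(30q^4S)\rceil,\qquad w_0=W,\qquad w_{j+1}=w_j+\lfloor w_j/q\rfloor,
$$
$$
u_0=qW,\qquad u_{j+1}=u_j+w_{j+1},\qquad b_j=b(u_j).
$$
Since $W\ge q^2$,
$$
\Big(1+\frac1{2q}\Big)w_j\le w_{j+1}\le\Big(1+\frac1q\Big)w_j,\qquad w_j\ge W+jq. \tag{2}
$$

A job with mark below $u_0$ is a *top* job. Independently with probability $1/q$, a top job is placed in *zone* $0$. Otherwise it is a *candidate*. The first $2u_0$ non-null candidates of each frame are *tracked*. For $j\ge1$, *zone* $j$ consists of the jobs with marks in $[u_{j-1},u_j)$.

For every $j\ge0$, the number of jobs of zone $j$ in a frame is Poisson with mean $w_j$. Workloads in zone $j$ are at least $b_j$, and those in zone $j+1$ are at most $b_j$.

### C. The Aggregate Model

The aggregate model has the same cost process and the same tracked jobs as the original system. All other jobs are replaced by lines. For each scale and each $j\ge0$ with $b_j>0$, *line* $j$ has width $w_j$, life $K$ and workload $b_j$. Its jobs are called *nominal*. We restrict the service of nominal jobs in three ways.

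*1) Private processors.* Call the system *large* if $M\ge6q^4S$. In that case put $g=\lfloor M/(6q^4S)\rfloor$, and call a line *narrow* if $w_j<qg$. Otherwise put $g=1$, and no line is narrow.

Each job of a narrow line has a private processor. By (2), the widths of the narrow lines of one scale sum to at most $3q\cdot qg$. In a large system the number $M_0$ of private processors therefore satisfies
$$
M_0\le S\cdot2q\cdot3q^2g\le M/q. \tag{3}
$$
All other jobs share the remaining $M-M_0$ processors.

*2) Bundles.* In a line that is not narrow, the jobs received in one frame are divided into $\lfloor w_j/g\rfloor$ *bundles* of $g$ jobs. Leftover jobs are unused. The jobs of a bundle are always served together.

*3) Pools.* A line that is not narrow is *wide* if $w_j\ge2M$, and *medium* otherwise. The bundles that one medium line receives in one frame form a *pool*. The bundles that all wide lines of a scale receive in one frame form a single pool.

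Each pool is served according to a fixed list. For each of its lines $j$ and each $b=1,\dots,b_j$, the list contains one *round*. The round serves each of the pool's bundles from line $j$ once, in a fixed order, at remaining workload $b$. Rounds are sorted by decreasing $b$.

In a slot the scheduler may execute the next $z$ entries of the list, using $gz$ shared processors. For a medium pool we require $z\le\lfloor w_j/g\rfloor$. For a wide pool, $z\le M/g$ holds automatically. In both cases $z$ is at most the length of every round. The $z$ entries thus lie in at most two consecutive rounds and concern distinct bundles, so the action is feasible.

The state of a pool is one *counter*, the number of entries executed so far. Monotonicity holds for pools as well, since cancelling an execution moves later executions to earlier entries of the list.

The *shared state* consists of:

- the counters;
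- the lead times and remaining workloads of the tracked jobs;
- for each scale, the number of jobs tracked so far in the current frame;
- the time modulo the largest $h$.

**Lemma 2.** *The shared state consists of $D$ integers, with $D$ as in (1). The numbers of shared states and of actions on the shared processors are at most $(2\bar T\bar B)^{O(D)}$.*

*Proof.* A scale has at most $2u_0K'\le6q^2W$ tracked jobs present. We have $M/g\le12q^4S$, so the widths of its medium lines differ by a factor of at most $24q^3S$. By (2) it has $O(q\log(qS))$ medium lines, and hence $O(q^2\log(qS))$ pools present. Summing over the scales gives $D=O(Sq^4\log(qS))$, which is (1).

A tracked job has at most $\bar T(\bar B+1)$ states. A counter never exceeds $(M/g)\bar T$, and $S\le\bar T$. So each of the $O(Sq^2\log(qS))$ integers that do not describe tracked jobs is at most $(q\bar T)^{O(1)}$. This bounds the number of states. An action is a subset of the tracked jobs together with an increment for each counter, so the same bound applies. ∎

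### D. Implementation

**Algorithm 1: Aggregate scheduling**

1. Classify the arriving jobs as in Section III-B.
2. At the start of a frame, collect for each line $j$ the jobs of zone $j$ of its scale that arrived in the previous frame. If $h=1$, use those of the current slot.
3. Assign as many of them as possible to distinct, uniformly chosen jobs among the $w_j$ new nominal jobs.
4. Run a policy of the aggregate model, without showing it these assignments.
5. Serve the tracked jobs that it selects. For each nominal job that it selects, serve the assigned job, if there is one.

An assigned job is present throughout the life of its nominal job and has at least the same workload. The resulting schedule is therefore feasible.

## IV. Performance of the Aggregate Scheduling Policy

Let $G^{\mathrm A}$ be the optimal gain of the aggregate model. We compare it with the original system in both directions.

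**Lemma 3.** *Under A1–A4, $G^{\mathrm A}\ge(1-13/q)\,G^*$.*

The proof is given in Appendix B. It shows that line $j$ can do the work of zone $j+1$, once a small fraction of that zone has been deleted at random.

**Lemma 4.** *Under A1–A4, let Algorithm 1 run an aggregate policy whose services have positive gain. Over every horizon $H$, its expected gain is at least $1-1/q$ times that of the aggregate policy, less a constant independent of $H$.*

*Proof.* The nominal jobs present at time $0$ account for the constant. Consider a later nominal job of line $j$, and let $X$ be Poisson with mean $w_j$. The job is left without an assignment with probability
$$
\frac{\mathbb E(w_j-X)^+}{w_j}=\frac{\mathbb E|X-w_j|}{2w_j}\le\frac1{2\sqrt{w_j}}\le\frac1q .
$$
By Poisson splitting, this event is independent of the cost and of the tracked jobs, and hence of the aggregate schedule. Every service is thus carried out with conditional probability at least $1-1/q$. By monotonicity its gain does not decrease. ∎

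**Theorem 1 (Aggregation).** *Assume A1–A4 and let $\varepsilon\in(0,1)$. For every $M$ and all arrival rates, there is an aggregate policy with which Algorithm 1 has gain at least $(1-\varepsilon)G^*$. The shared state consists of $O(\varepsilon^{-5}R\log(2R/\varepsilon))$ integers. The classification, lines, bundles and pools depend only on $\varepsilon$, $M$ and $\lambda$.*

*Proof.* If $G^*=0$, never serving suffices. Otherwise take an aggregate policy with gain at least $(1-q^{-2})G^{\mathrm A}$ whose services have positive gain. By Lemmas 3 and 4, Algorithm 1 has gain at least
$$
\Big(1-\frac1q\Big)\Big(1-\frac1{q^2}\Big)\Big(1-\frac{13}q\Big)G^*\ge\Big(1-\frac{14}q\Big)G^*\ge(1-\varepsilon)G^* . \tag{4}
$$
The other claims follow from Lemma 2 and the construction. ∎

## V. Computation for Markov Costs

Under A5, the shared state together with $\xi[t]$ is the state of a finite Markov decision process (MDP). Solving it gives the approximation scheme.

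**Theorem 2 (Approximation scheme).** *Assume A1–A5 and let $\varepsilon\in(0,1)$. A deterministic algorithm computes a randomized policy $\pi$ with*
$$
G(\pi)\ge(1-\varepsilon)G^*
$$
*in time*
$$
(2\bar T\bar B)^{O(\varepsilon^{-5}R\log(2R/\varepsilon))}\cdot n^{O(1)},
$$
*where $n$ is the input length. The bound on $G(\pi)$ also holds with $\liminf$ in place of $\limsup$.*

The proof is given in Appendix C. On line, the policy needs only table look-ups and the bookkeeping of Algorithm 1.

**Corollary 1.** *Under A1–A5 and for fixed $\varepsilon$, the running time is $n^{O(\log n\log\log n)}$. It is polynomial if the ratio of the longest to the shortest lead time is bounded, or if the number of distinct lead times is bounded.*

*Proof.* We have $\bar T\bar B\le n$ and $R\le1+\log_2\bar T$. In the two special cases $R$ is bounded. ∎

## VI. Conclusion

With Poisson arrivals and an independent Markov cost, the optimal average gain in deadline scheduling can be approximated within any fixed relative error in quasi-polynomial time. This holds at every load and for every number of processors. It rests on the fact that only a few jobs need exact deadlines, while the others can be summarized by a few counters.

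The constants are large, so the result concerns the complexity of the problem and is not yet a practical controller. The guarantee is relative to the gain and does not imply a relative bound on the penalties paid. Polynomial time for unbounded $R$ is left open, as are the discounted criterion and arrivals correlated with the cost.

## Appendix A: Proof of Lemma 1

Let $x_1\ge\dots\ge x_{w'K'}$ be the remaining workloads of the first line, sorted by size. Finished jobs count as zeros until they leave. Let $y_1,\dots,y_{wK}$ be the remaining workloads of the second line, sorted from youngest to oldest, with a fixed order within each frame. We maintain the invariant
$$
y_p\ge x_p\qquad\text{for }p=1,\dots,w'K'. \tag{5}
$$
These positions exist because $wK\ge w'K'$. The invariant holds at time $0$.

*Service.* For each $a\ge1$, suppose that the first line serves $m_a$ jobs of remaining workload $a$. Select the last $m_a$ positions $p$ with $x_p=a$. Subtracting one at all selected positions leaves the list sorted, so the result is the new list $x$.

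On the second line, serve the jobs in the selected positions. By (5), each has remaining workload at least that of the service it reproduces. Both sides of (5) decrease by the same amounts.

*Change of frame.* The first line loses some jobs and receives $w'$ new ones. Hence $x^{\mathrm{new}}_p\le x_{p-w'}$ for $p>w'$. On the second line, positions $p\le w$ hold new jobs, which satisfy (5). For $w<p\le w'K'$,
$$
y^{\mathrm{new}}_p=y_{p-w}\ge x_{p-w}\ge x_{p-w'}\ge x^{\mathrm{new}}_p ,
$$
where the second inequality uses $w\ge w'$. So (5) is preserved. Only present and past services of the first line have been used. ∎

## Appendix B: Proof of Lemma 3

Let $\pi$ be a policy of the original system whose services have positive gain. The aggregate scheduler simulates a copy of the original system. It uses the cost and the tracked jobs that it observes, and it draws all other arrivals and the marks from their conditional law. It runs $\pi$ on the copy without showing it the marks or the zones. We transform the resulting schedule in five causal steps.

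### A. Random Deletion

Delete all jobs of zone $0$. Delete each job of the other zones independently with probability $7/q$. Given the schedule and the marks, every job is deleted with probability at most $7/q$. At least a fraction $1-7/q$ of the expected gain remains.

### B. Deletion of Excess Jobs

Put $w_j'=\lfloor(1-3/q)w_j\rfloor$. In each frame of each scale, delete the following *excess* jobs:

- the candidates that are not tracked;
- for each $j\ge0$, the surviving jobs of zone $j+1$ after the first $w_j'$.

Excess jobs are rare, but $\pi$ might earn much of its gain from them. The next lemma rules this out.

**Lemma 5.** *The long-run average gain that $\pi$ earns from excess jobs is at most $G^*/q$.*

*Proof.* Let $V(T,B)$ be the optimal expected gain of one job of type $(T,B)$ with a processor of its own. By stationarity it does not depend on the arrival time. It is nondecreasing in both arguments. Splitting the window in half and using monotonicity gives $V(2T,B)\le2V(T,B)$.

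Condition on all arrivals, all marks and all random choices, including those of $\pi$. By A3 the law of $\xi$ is unchanged, and the service of each job remains causal in $\xi$. The conditional expected gain from a job of type $(T,B)$ is therefore at most $V(T,B)$. The conditioning determines which jobs are excess, so it suffices to bound the expected sum of $V$ over them.

Fix a scale. Let $\bar V$ be the mean of $V$ for a job whose mark is uniform on $[0,u_0)$.

*1) Comparison of $\bar V$ with $G^*$.* Consider the policy that, in every $K'$-th frame, takes the first top job of this scale and serves it optimally. Such a job, possibly null, exists with probability at least $1/2$, and its mark is uniform on $[0,u_0)$. The chosen windows are disjoint, so one processor suffices. Since $K'\le3q$,
$$
\bar V\le2K'h\,G^*\le6qh\,G^* . \tag{6}
$$

*2) Excess candidates.* A non-null candidate is excess only if its frame contains at least $2u_0$ other top jobs. Seen from a point of a Poisson process, the other points have the original law (the Mecke equation [16]). A Poisson variable of mean $u_0$ is at least $2u_0$ with probability at most $e^{-u_0/3}$. The expected sum of $V$ over the excess candidates of a frame is thus at most
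$$
u_0e^{-u_0/3}\,\bar V\le3e^{-u_0/6}\,\bar V\le q^2e^{-W/q^2}\,\bar V . \tag{7}
$$

*3) Excess jobs in zones.* Every top job has $T\ge kh$ and $B\ge b_0$. Every job of a zone $j+1\ge1$ has $T\le2kh$ and $B\le b_0$. The latter job therefore satisfies
$$
V(T,B)\le2V(kh,b_0)\le2\bar V .
$$

Let $X_j$ be the number of surviving jobs of zone $j+1$ in a frame, and put $\theta=1/q$. By (2), $X_j$ is Poisson with mean at most $(1-6\theta)w_j$. Also $w_j'\ge(1-4\theta)w_j$. Using $x^+\le qe^{\theta x}$ and $e^\theta-1\le\theta+\theta^2$, we obtain
$$
\mathbb E(X_j-w_j')^+\le q\exp\Big(w_j\big[(1-6\theta)(\theta+\theta^2)-\theta(1-4\theta)\big]\Big)\le q\,e^{-w_j/q^2}.
$$
Since $w_j\ge W+jq$, these terms sum over $j$ to at most $2q^2e^{-W/q^2}$. The expected sum of $V$ over these excess jobs is at most $4q^2e^{-W/q^2}\bar V$ per frame.

Add (7), divide by the frame length $h$, and apply (6). The scale contributes at most
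$$
30q^3e^{-W/q^2}G^*\le\frac{G^*}{qS}
$$
per slot, by the choice of $W$. Summing over the $S$ scales proves the lemma. ∎

After the first two steps, the gain is at least $(1-7/q)G(\pi)-G^*/q$.

### C. Transfer to the Lines

Fix a scale and an index $j$. If $b_j=0$, zone $j+1$ contains only null jobs. Otherwise, consider an auxiliary line of width $w_j'$, life $K'$ and workload $b_j$.

Identify the $i$-th remaining arrival of zone $j+1$ in a frame with the $i$-th job that the auxiliary line receives at the start of that frame. The latter has a window and a workload at least as large. Serve it whenever the former is served.

We have $w_j\ge w_j'$ and $w_jK\ge(1-3/q)w_jK'\ge w_j'K'$. Lemma 1 therefore transfers this schedule to line $j$.

The schedule now uses only tracked and nominal jobs. The number of services in each slot is unchanged and no gain has decreased. In particular, all gains are still positive.

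### D. Bundles and Shared Processors

This step is needed only in a large system. Services on narrow lines move to their private processors without loss. For the other services, condition on the entire schedule obtained so far.

Each bundle independently picks a uniformly random job among the $w_j$ nominal jobs of its line and frame. It *requests* service whenever that job is served. Each tracked job requests its own services. Value a bundle's request at $g$ times the gain of the service it copies. Since $w_j\ge qg$, we have $g\lfloor w_j/g\rfloor\ge(1-1/q)w_j$. In expectation the requests thus carry at least a fraction $1-1/q$ of the gain.

Discard each request independently with probability $3/q$. Grant the remaining requests of a slot if they fit on the shared processors, and grant none otherwise.

In a given slot, the remaining demand is a sum of independent variables in $[0,g]$, one for each bundle or tracked job. Its mean is at most $(1-3/q)M$ and its variance is at most $gM$. By (3), a request that was not discarded is refused only if the demand of the others exceeds
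$$
M-M_0-g\ge(1-2/q)M .
$$
By Chebyshev's inequality this has probability at most $gq^2/M\le1/q$.

By monotonicity, a granted request gains at least its value. The step therefore retains at least a fraction $(1-1/q)(1-3/q)(1-1/q)\ge1-5/q$ of the expected gain.

### E. Pools

Whenever the schedule serves $z$ bundles of a pool, execute the next $z$ entries of its list instead. This action is allowed, and it leaves the processor usage and the processing cost unchanged.

The list contains every possible service of every bundle in the pool, in nonincreasing order of $v$. For every $Z$, its first $Z$ entries have a total value at least that of any $Z$ entries. The cumulative gain therefore does not decrease at any time.

We have obtained a policy of the aggregate model, and hence
$$
G^{\mathrm A}\ge\Big(1-\frac5q\Big)\Big[\Big(1-\frac7q\Big)G(\pi)-\frac{G^*}q\Big].
$$
Taking the supremum over $\pi$ gives $G^{\mathrm A}\ge(1-13/q)G^*$. ∎

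## Appendix C: Proof of Theorem 2

By (2), the number of lines is polynomial in $q$ and the input length. The jobs with private processors interact with no other job. Their optimal rule is found by backward induction on the lead time, the remaining workload and the state of $\xi$. Their average gain converges, by stationarity.

The shared part is a finite MDP. By Lemma 2, its number of states $N$ and its number of actions are at most $(2\bar T\bar B)^{O(D)}$ times the number of states of $\xi$. By monotonicity we may keep only the actions all of whose services have positive gain. All rewards are then nonnegative and rational. We use two standard results.

1. A finite MDP has a stationary deterministic policy that maximizes the upper long-run average reward from every initial state, among all history-dependent randomized policies. For rational data, such a policy is found in polynomial time by linear programming [17, Ch. 9].
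2. For a Markov chain with $N$ states, each entry of the Cesàro limit of the transition matrix is a ratio of two polynomials in the off-diagonal transition probabilities. The polynomials have nonnegative coefficients and degree less than $N$, and they depend only on which of those probabilities are positive. This is the Markov chain tree theorem [18].

The transition probabilities of our MDP need not be rational. They are finite sums of products of nonnegative rationals and Poisson point or tail probabilities, with rational means at most $u_0$. Within the stated time, we can round each positive one down to a rational with relative error at most $\delta=1/(2q^2N)$. We add the missing mass to the diagonal.

By the second result, rounding changes the gain of every stationary deterministic policy, from every initial state, by a factor between $(1-\delta)^N$ and $(1-\delta)^{-N}$. Solve the rounded MDP by the first result. In the true MDP, the policy obtained earns at least a fraction $(1-\delta)^{2N}\ge1-q^{-2}$ of the optimum.

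Together with the single-job rule, this is an aggregate policy whose average gain converges to a limit of at least $(1-q^{-2})G^{\mathrm A}$. Lemmas 3 and 4 and inequality (4) complete the proof. ∎
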